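# Convergence of Delayed and Temporally Sparse SGD from a Single Square

Claude

*Autonomous unpublished manuscript*

## 1 INTUITIONS

### 1.1 CONNECTION TO THE DESCENT LEMMA APPROACH

Distributed SGD with late or infrequent communication is usually analyzed by following an averaged or virtual iterate, as in Mania et al. (2017); Stich (2019); Yu et al. (2019); Stich & Karimireddy (2020). Zhu et al. (2019, Theorems 2.2 and 2.4) take this route for their delayed and temporally sparse updates. The simplest earlier proof of such a bound that we know is the one they adapt, due to Yu et al. (2019). Its descent step appears in compact form in Ajalloeian & Stich (2020), and the same scheme is used in recent work such as Fradin et al. (2025); Wang et al. (2026).

To describe that proof, let $a$ be the gradient at the averaged model, $g$ the average of the stochastic gradients, and $b$ the conditional mean of $g$. The descent lemma bounds the objective by a quadratic. Decomposing $\mathbb{E}\|g\|^2$ then creates a term $\|b\|^2$, which does not occur in the theorem. Polarizing $\langle a,b\rangle$ creates a second such term, and the stepsize restriction $\gamma\le 1/L$ lets one absorb the other. The theorems of Zhu et al. (2019) are stated without this restriction, so large stepsizes need a separate, though easy, argument.

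Our proof never creates these terms. Let $u$ be the gradient averaged along the step. The objective decreases by *exactly* $\gamma\langle u,g\rangle$, and the inequality

$$\|u+b-a\|^2\ge 0$$

rearranges into a bound on $\|a\|^2$ by three terms, one for each term of the theorem. There is no quadratic upper bound, no decomposition of $\mathbb{E}\|g\|^2$, no absorption, and no case distinction on $\gamma$. The constant $4$ in the theorem also improves to $1$. The earlier proof is already elementary, so the gain lies in these removed steps. We keep its averaged iterate, its variance bound $\sigma^2/J$ and its telescoping sum. We also still bound the spread of the local models, using the standard device of measuring it from the last common point (Stich, 2019, Lemma 3.3).

The vector $u$ is the mean value discrete gradient of numerical analysis, and the properties we use are known (McLachlan et al., 1999; Ehrhardt et al., 2018). Zhang et al. (2020); Cutkosky et al. (2023) use the same exact identity in non-smooth optimization, with algorithms that sample a gradient at a random point of each step. Here the algorithms are unchanged and $u$ appears only in the analysis.

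## 2 THEORETICAL JUSTIFICATION

We work in the setting of Zhu et al. (2019). A group of $J$ workers minimizes

$$f(w)=\frac1J\sum_{j=1}^J f_j(w),\qquad f_j(w)=\mathbb{E}_{\zeta_j}[F_j(w;\zeta_j)],$$

over a Euclidean space, and $f^*=\inf f>-\infty$. As usual, samples are independent across workers and iterations, and $\mathbb{E}_{\zeta_j}\nabla F_j(w;\zeta_j)=\nabla f_j(w)$. The next two assumptions are in force for all results.

**Assumption 1** (L-smooth). *For all $x,y$ and $j$,*

$$\|\nabla f_j(x)-\nabla f_j(y)\|\le L\|x-y\|.$$

**Assumption 2** (Bounded gradients and variances). *For all $w$ and $j$,*

$$\mathbb{E}_{\zeta_j}\|\nabla F_j(w;\zeta_j)\|^2\le G^2,\qquad \mathbb{E}_{\zeta_j}\|\nabla F_j(w;\zeta_j)-\nabla f_j(w)\|^2\le\sigma^2 .$$

In particular $\|\nabla f_j\|\le G$, and all expectations below are finite. We write $w_{n,j}$ for the model of worker $j$ after $n$ iterations and $g_{n,j}$ for the stochastic gradient it draws there. A bar denotes the average over $j$.

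### 2.1 PROOF OF CONVERGENCE FOR THE DELAYED UPDATE

**Delayed Update Algorithm** (Zhu et al., 2019), with stepsize $\gamma$ and integer delay $t\ge1$

1. Set $w_{0,j}=w_0$ for every $j$.
2. **For** $n=1,2,\dots$, worker $j$ draws $g_{n-1,j}$ and computes:
   - If $n<t$:
   $$w_{n,j}=w_{n-1,j}-\gamma g_{n-1,j}$$
   - Else:
   $$w_{n,j}=w_{n-1,j}-\gamma\,(g_{n-1,j}+\bar g_{n-t}-g_{n-t,j})$$
3. **Output** $\bar w_n$.

Each iteration adds one local gradient and, once $n\ge t$, replaces the oldest remaining local gradient by its average. Hence the gradients of index below $m=\max(n-t+1,0)$ have been averaged, and the others are still local:

$$w_{n,j}=w_0-\gamma\sum_{i=0}^{m-1}\bar g_i-\gamma\sum_{i=m}^{n-1}g_{i,j}.$$

This is the unrolled formula of Zhu et al. (2019). Averaging it over $j$ gives $\bar w_n=w_0-\gamma\sum_{i<n}\bar g_i$, so

$$\bar w_{n+1}=\bar w_n-\gamma\bar g_n,\qquad w_{n,j}=\bar w_m-\gamma\sum_{i=m}^{n-1}g_{i,j},\qquad 0\le n-m\le t-1. \tag{Delayed}$$

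Nothing else about the algorithm will be used.

**Lemma 2.1.** *Any vectors $a,b,g,u$ satisfy*

$$\|a\|^2\le \underbrace{2\langle u,g\rangle}_{\text{decrease}}+\underbrace{\|u-a\|^2+\|b-a\|^2}_{\text{displacement}}+\underbrace{2\langle u,b-g\rangle}_{\text{noise}} .$$

*Proof.* The right side minus the left side is

$$\|u\|^2+\|b\|^2+\|a\|^2+2\langle u,b\rangle-2\langle u,a\rangle-2\langle b,a\rangle=\|u+b-a\|^2. \qquad\square$$

**Theorem 2.2.** *For every $\gamma>0$ and $N\ge1$, the Delayed Update Algorithm satisfies*

$$\frac1N\sum_{n=0}^{N-1}\mathbb{E}\|\nabla f(\bar w_n)\|^2\le\frac{2}{\gamma N}\,(f(w_0)-f^*)+\gamma^2t^2G^2L^2+\frac LJ\gamma\sigma^2 .$$

This implies Theorem 2.2 of Zhu et al. (2019), which is the same bound with middle term $4\gamma^2t^2G^2L^2$.

*Proof.* Fix $n$ and define

$$U(v)=\int_0^1\nabla f(\bar w_n-s\gamma v)\,ds .$$

By Assumption 1, $U$ is Lipschitz with constant $\int_0^1 Ls\gamma\,ds=\gamma L/2$. We apply Lemma 2.1 to

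$$a=\nabla f(\bar w_n)=U(0),\qquad b=\frac1J\sum_{j=1}^J\nabla f_j(w_{n,j}),\qquad g=\bar g_n,\qquad u=U(g).$$

*Decrease.* Since $\bar w_{n+1}=\bar w_n-\gamma g$, the fundamental theorem of calculus gives

$$2\langle u,g\rangle=\frac2\gamma\,\big(f(\bar w_n)-f(\bar w_{n+1})\big).$$

*Displacement.* We have $\mathbb{E}\|u-a\|^2\le\frac14\gamma^2L^2\,\mathbb{E}\|g\|^2\le\frac14\gamma^2L^2G^2$, and

$$\mathbb{E}\|b-a\|^2\le\frac{L^2}J\sum_{j=1}^J\mathbb{E}\|w_{n,j}-\bar w_n\|^2\le\frac{L^2}J\sum_{j=1}^J\mathbb{E}\|w_{n,j}-\bar w_m\|^2\le(t-1)^2\gamma^2L^2G^2 .$$

The first step uses convexity of $\|\cdot\|^2$ and Assumption 1. The second holds because the mean minimizes the sum of squared distances. The third is the triangle inequality in mean square, applied to the at most $t-1$ gradients in (Delayed). The two bounds add up to at most $\gamma^2t^2G^2L^2$.

*Noise.* Condition on the samples drawn before the $g_{n,j}$. Then $U(b)$ is fixed, while $b-g$ is an average of $J$ independent centered vectors, each with second moment at most $\sigma^2$. Therefore

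$$2\,\mathbb{E}\langle u,b-g\rangle=2\,\mathbb{E}\langle U(g)-U(b),\,b-g\rangle\le\gamma L\,\mathbb{E}\|b-g\|^2\le\frac LJ\gamma\sigma^2 .$$

In expectation, Lemma 2.1 now reads

$$\mathbb{E}\|\nabla f(\bar w_n)\|^2\le\frac2\gamma\,\mathbb{E}\big[f(\bar w_n)-f(\bar w_{n+1})\big]+\gamma^2t^2G^2L^2+\frac LJ\gamma\sigma^2 .$$

Average over $n=0,\dots,N-1$ and use $f(\bar w_N)\ge f^*$. $\square$

**Corollary 2.2.1.** *For any $N\ge 1$, substituting $\gamma=\frac{\sqrt J}{L\sqrt N}$ gives*

$$\frac1N\sum_{n=0}^{N-1}\mathbb{E}\|\nabla f(\bar w_n)\|^2\le\frac{2L(f(w_0)-f^*)+\sigma^2}{\sqrt{JN}}+\frac{t^2G^2J}{N}.$$

For $N\ge t^4J^3$ the last term is at most $G^2/\sqrt{JN}$, which recovers the $O(1/\sqrt{JN})$ rate of synchronous SGD. (Zhu et al. (2019) print $2L\sigma^2$ in the numerator. The substitution gives $\sigma^2$, as in Corollary 1 of Yu et al. (2019).)

### 2.2 PROOF OF CONVERGENCE FOR THE TEMPORALLY SPARSE UPDATE

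**Temporally Sparse Update Algorithm** (Zhu et al., 2019), with stepsize $\gamma$ and integer period $d\ge1$

1. Set $w_{0,j}=w_0$ for every $j$.
2. **For** $n=1,2,\dots$, worker $j$ draws $g_{n-1,j}$ and computes:
   - If $d$ does not divide $n$:
   $$w_{n,j}=w_{n-1,j}-\gamma g_{n-1,j}$$
   - Else:
   $$w_{n,j}=w_{n-1,j}-\gamma\Big(g_{n-1,j}+\sum_{i=n-d}^{n-1}(\bar g_i-g_{i,j})\Big)$$
3. **Output** $\bar w_n$.

Equation (2) of Zhu et al. (2019) prints the offset $n-d$ in both the range and the subscript of the sum, which would refer to gradients not yet drawn. We count it once.

At each multiple of $d$, all outstanding local gradients are replaced by their averages. The unrolled formula therefore holds with $m=d\lfloor n/d\rfloor$, and

$$\bar w_{n+1}=\bar w_n-\gamma\bar g_n,\qquad w_{n,j}=\bar w_m-\gamma\sum_{i=m}^{n-1}g_{i,j},\qquad 0\le n-m\le d-1. \tag{TS}$$

**Theorem 2.3.** *For every $\gamma>0$ and $N\ge1$, the Temporally Sparse Update Algorithm satisfies*

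$$\frac1N\sum_{n=0}^{N-1}\mathbb{E}\|\nabla f(\bar w_n)\|^2\le\frac{2}{\gamma N}\,(f(w_0)-f^*)+\gamma^2d^2G^2L^2+\frac LJ\gamma\sigma^2 .$$

*Proof.* The proof of Theorem 2.2 uses the algorithm only through (Delayed), and (TS) is (Delayed) with $t=d$. $\square$

This implies Theorem 2.4 of Zhu et al. (2019), again with $1$ in place of $4$.

**Corollary 2.3.1.** *For any $N\ge1$, substituting $\gamma=\frac{\sqrt J}{L\sqrt N}$ gives*

$$\frac1N\sum_{n=0}^{N-1}\mathbb{E}\|\nabla f(\bar w_n)\|^2\le\frac{2L(f(w_0)-f^*)+\sigma^2}{\sqrt{JN}}+\frac{d^2G^2J}{N}.$$

The right side is $O(1/\sqrt{JN})$ once $N\ge d^4J^3$.
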